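# Generalized Multicalibration for Arbitrary Lipschitz Mappings: The Price of Having No Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized multicalibration (GMC), introduced by Zhang, Roth and Zhang, asks that a vector of risks have correlation at most $\alpha$ with every test in a class $\mathcal G$. The risks may depend on the whole predictor. When they form the gradient of a potential, boosting builds a GMC predictor from $O(\alpha^{-2})$ tests. We determine what happens without a potential, and without monotonicity or contraction in its place.

For every $L$-Lipschitz mapping that satisfies a boundary condition and every finite $\mathcal G$, there is a GMC predictor whose size does not depend on $\mathcal G$. For prediction-independent tests, $\lceil 16L^2/\alpha^4\rceil$ tests suffice in every dimension. For arbitrary tests, a randomized predictor of polynomial size suffices.

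Our main result is that the exponent four is necessary. For scalar risks $f-\Phi(f)$ with $\Phi$ being $\ell$-Lipschitz, any function of group memberships that satisfies GMC may need $\tilde\Omega(\ell^2/\alpha^4)$ groups, for every fixed $\ell>1$. For real-valued predictors, the optimal exponent jumps from two to four as $\ell$ crosses one.

## 1 Introduction

Multi-group fairness rests on one structural fact: however many groups there are, some predictor built from a few of them is unbiased on all of them. This fact underlies multicalibration (Hébert-Johnson et al., 2018) and the weak regularity lemmas (Frieze and Kannan, 1999; Trevisan et al., 2009). The standard proof patches a violated test and observes that a potential drops by about $\alpha^2$.

Zhang, Roth and Zhang (2024) extended multicalibration in two directions. Their mapping $s$ is multi-dimensional, and it is a functional of the entire predictor. Their theorem still requires $s$ to be the gradient of a potential. For a scalar function of a single prediction, a potential comes from integration. In both new directions it is a strong symmetry requirement, because one coordinate or individual must affect another exactly as it is affected in return. Class-wise error rates fail this requirement, and so do populations that react to a published forecast.

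We ask whether small fair predictors exist for such mappings, and how small they can be. Size is the number of tests that the predictor consults. For prediction-independent tests the answer is as follows.

| Mapping | Worst-case size | Source |
|---|---|---|
| Gradient of a smooth bounded potential | $\Theta(\alpha^{-2})$ | Zhang et al. (2024), with a standard lower bound |
| $f-\Phi(f)$, fixed Lipschitz constant $\ell<1$, real-valued $f$ | $\Theta(\alpha^{-2})$ | Theorem 4 |
| $f-\Phi(f)$, fixed Lipschitz constant $\ell>1$ | $\tilde\Theta(\alpha^{-4})$ | Theorems 1 and 3 |
| Any $L$-Lipschitz mapping with the boundary condition, $L\ge3$ | $\tilde\Theta(L^2\alpha^{-4})$ | Theorems 1 and 3 |

Theorem 2 covers tests that depend on the prediction in an arbitrary, possibly discontinuous way. Its bound is stated in terms of a stability radius of the mapping, and for scalar predictions it is also optimal up to logarithms.

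These are results about existence, size and sample complexity. Finding the predictor is PPAD-hard in general (Remark 1).

### 1.1 Related Work

The closest work is Zhang et al. (2024), which builds on the scalar framework of Deng et al. (2023). Noarov and Roth (2023) tie scalar property multicalibration to elicitability, that is, to the existence of a loss. Lu et al. (2026) treat ordered sequences of properties in which each residual depends on the earlier predictions. Collina et al. (2026) and Noarov and Roth (2026) give sharp sample complexity bounds for multicalibration. Apart from Zhang et al. (2024), these works take the residual at an input to depend only on the prediction at that input.

A second line of work replaces potentials by fixed points (Vovk et al., 2005; Kakade and Foster, 2008; Foster and Hart, 2021). Farina and Perdomo (2026a) turn this into a general reduction from online learning. The resulting bounds depend on the learnability of $\mathcal G$. Theorem 2 borrows from this line the idea of predicting a zero of an averaged test.

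In performative prediction the data react to the model (Perdomo et al., 2020). Kim and Perdomo (2023) and Perdomo (2025) let an individual's outcome react to that individual's prediction. Farina and Perdomo (2026b) obtain stable mixtures of models, where the population reacts to each component separately. Here the mapping reacts to the one deployed predictor as a whole.

The proof of Theorem 1 is short and follows the pattern of sampling from an equilibrium (Althöfer, 1994; Lipton et al., 2003; Barman, 2015), using Maurey's lemma (Pisier, 1981). Theorem 2 also uses the perturbed leader of Kalai and Vempala (2005). The lower bound is inspired by Lipschitz maps without approximate fixed points in infinite dimension (Benyamini and Sternfeld, 1983; Lin and Sternfeld, 1985). We build a finite-dimensional substitute from digraphs that Anbalagan et al. (2015) constructed to study Nash equilibria.

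### 1.2 Notation

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$. For vectors, $|a|$ is the Euclidean norm and $a\cdot b$ is the inner product. For random vectors, we write $\langle f,g\rangle=\mathbb E[f\cdot g]$, $\|f\|=\langle f,f\rangle^{1/2}$ and $\|f\|_1=\mathbb E|f|$.

For a closed convex set $\mathcal F$, $\mathrm{Proj}_{\mathcal F}$ is the Euclidean projection. The outward normal cone at $v\in\mathcal F$ is
$$N_{\mathcal F}(v)=\{\nu:\nu\cdot(u-v)\le0\text{ for all }u\in\mathcal F\}.$$
Both $\mathrm{Proj}_{\mathcal F}$ and $\mathrm{Id}-\mathrm{Proj}_{\mathcal F}$ are 1-Lipschitz, and $u-\mathrm{Proj}_{\mathcal F}u\in N_{\mathcal F}(\mathrm{Proj}_{\mathcal F}u)$.

We write $\mathrm{clip}=\mathrm{Proj}_{[0,1]}$, and $\Delta\mathcal G$ for the simplex over $\mathcal G$. All functions are measurable, $\alpha\in(0,1)$, and tildes in asymptotic notation hide logarithmic factors.

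## 2 Formulation and Main Results

### 2.1 Generalized multicalibration without a potential

A predictor $f$ takes values in a compact convex set $\mathcal F\subset\mathbb R^m$, and an initial predictor $f_0:\mathcal X\to\mathcal F$ is given. A randomized predictor is a function $f(x,\omega)$ of the input and a seed. The seed $\omega$ is a sequence of independent random variables, independent of the data.

The mapping $s(f,x,y,\mathcal D)\in\mathbb R^m$ may depend on the whole function $f$. We absorb the scores of the initial model into $x$. Only the conditional mean of $s$ matters, and we denote it by
$$S(f)=\mathbb E[s(f,x,y,\mathcal D)\mid x,\omega].$$
A test is a function $g:\mathcal F\times\mathcal X\to\mathbb R^m$. We write $g[f]$ for $g(f(x,\omega),x)$. A test is *prediction-independent* if it ignores its first argument.

**Definition 1** (Zhang et al., 2024). A predictor $f$ satisfies $(s,\mathcal G,\alpha)$-GMC if $\langle S(f),g[f]\rangle\le\alpha$ for all $g\in\mathcal G$.

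**Definition 2** (Size). A predictor has *size at most $T$* if there are $g_1,\dots,g_T\in\mathcal G$ such that $f(x,\omega)$ is a function of $\omega$, $f_0(x)$ and $g_1(\cdot,x),\dots,g_T(\cdot,x)$.

The combining function is unrestricted. A lower bound on size therefore applies to every method that adds one test per round, however it refits in between.

**Definition 3** (Feedback mapping). A feedback mapping with *sensitivity* $\ell$ has the form $S(f)=f-\Phi(f)$. Here $\Phi$ sends square-integrable real functions to $[0,1]$-valued functions, and $\|\Phi(f)-\Phi(f')\|\le\ell\|f-f'\|$.

One can read $\Phi(f)$ as the mean outcome when $f$ is deployed. Ordinary multicalibration is the case $\ell=0$.

**Assumptions**

1. The class $\mathcal G$ is finite and $\mathrm{diam}\,\mathcal F\le1$. Pointwise, $|S(f)|\le1$ and $|g|\le1$.
2. There is $L\ge1$ such that $\|S(f)-S(f')\|\le L\|f-f'\|$ for all predictors $f,f'$.
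3. If $\nu$ is bounded and $\nu\in N_{\mathcal F}(f)$ pointwise, then $\langle S(f),\nu\rangle\ge0$.
4. If $f$ ignores some coordinates of the seed, then so does $S(f)$.

The bounds in Assumption 1 are normalizations. Assumption 2 takes the place of smoothness of the potential.

Assumption 3 says that the risks never call for a move out of $\mathcal F$. Some condition of this kind is needed, as $s\equiv1$ shows. It follows from the first two assumptions of Zhang et al. (2024). Indeed, if projection does not increase the potential $\mathcal L$, then $\mathcal L(f+t\nu)\ge\mathcal L(f)$ for $t>0$, and we can differentiate at $t=0$.

Assumption 4 says that the seed acts only through the predictions. It is used only in Theorem 2. A feedback mapping satisfies Assumptions 2 and 3 with $\mathcal F=[0,1]$ and $L=1+\ell$.

### 2.2 Constructions and Size Bounds

**Theorem 1.** Suppose Assumptions 1–3 hold and the tests are prediction-independent. Let $T=\lceil16L^2/\alpha^4\rceil$. There are $g_1,\dots,g_T\in\mathcal G$ such that the deterministic predictor
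$$f(x)=\mathrm{Proj}_{\mathcal F}\Big(f_0(x)-\frac{2}{\alpha T}\sum_{i=1}^Tg_i(x)\Big)\tag{1}$$
satisfies $(s,\mathcal G,\alpha)$-GMC.

The proof, in Appendix A, chooses all the patches at once. We find a distribution on tests that is supported on the worst violations of the predictor it induces. The boundary condition forces these violations to be small. We then sample $T$ tests from the distribution.

For general tests, formula (1) becomes an implicit equation. It may have no solution or many, and a solution may jump when the tests are sampled. We deal with this by smoothing the tests and choosing among approximate solutions at random.

Call $\gamma\in(0,\alpha/2]$ a *stability radius* of $S$ if
$$\|f-f'\|_1\le\gamma\quad\Longrightarrow\quad\|S(f)-S(f')\|_1\le\alpha/4 .$$
Since $\|f-f'\|^2\le\|f-f'\|_1$, the value $\gamma=(\alpha/4L)^2$ always qualifies. If $S$ is also $L$-Lipschitz for $\|\cdot\|_1$, then $\gamma=\alpha/4L$ qualifies.

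Set $\sigma=\gamma/(2\sqrt m)$ and $\eta=\alpha\sigma/16$. Define the smoothed tests
$$\tilde g(v,x)=\mathbb E_{\zeta\sim N(0,I_m)}\,g\big(\mathrm{Proj}_{\mathcal F}(v+\sigma\zeta),x\big).$$
Let $(v_j,\nu_j)_{j\le N}$ be a maximal $\eta$-separated subset of
$$\{(v,\nu):v\in\mathcal F,\ \nu\in N_{\mathcal F}(v),\ |\nu|\le1\}.$$
Comparing volumes gives $N\le(4/\eta)^{2m}$. Put $Q=1+\ln N=O(m\log(m/\gamma))$ and $\beta=\alpha/(8Q)$.

> **Algorithm 1: the predictor attached to $g_1,\dots,g_T$**
>
> **Input:** $x$, and a seed made of independent $Z_1,\dots,Z_N\sim\mathrm{Exp}(1)$ and $\zeta\sim N(0,I_m)$.
>
> 1. Let $w=\frac1T\sum_i\tilde g_i$.
> 2. Let $J$ be the index $j$ that minimizes $|w(v_j,x)+\nu_j|-\beta Z_j$.
>
> **Output:** $\mathrm{Proj}_{\mathcal F}(v_J+\sigma\zeta)$.

**Theorem 2.** Suppose Assumptions 1–4 hold and $\gamma$ is a stability radius. Let
$$T=\Big\lceil\frac{4096\,Q^3}{\alpha^2\gamma^2}\Big\rceil=\tilde O\Big(\frac{m^3}{\alpha^2\gamma^2}\Big).$$
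There are $g_1,\dots,g_T\in\mathcal G$ for which the predictor of Algorithm 1 satisfies $(s,\mathcal G,\alpha)$-GMC.

The size is therefore always $\tilde O(m^3L^4/\alpha^6)$. It is $\tilde O(m^3L^2/\alpha^4)$ when $S$ is also $L$-Lipschitz for $\|\cdot\|_1$. The proof is in Appendix A.

### 2.3 Optimality

In both theorems the factor beyond $\alpha^{-2}$ comes from sampling, so one might expect a better argument to remove it. Our main result shows that this is impossible.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $\kappa\in(0,1]$ and $\ell\ge1+\kappa$, and let $\alpha$ be sufficiently small in terms of $\kappa$. There are a distribution, a finite family of groups $\mathcal A$, and a feedback mapping of sensitivity $\ell$ satisfying Assumptions 1–4, such that the following holds for $f_0\equiv\frac12$ and $\mathcal G=\{\pm\mathbb 1_A:A\in\mathcal A\}$. Every predictor that satisfies $(s,\mathcal G,\alpha)$-GMC has size at least
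$$\frac{c\,\kappa^5\,\ell^2}{\alpha^4\ln^{10}(\ell/\alpha)} .$$
The bound holds for randomized predictors, and even for real-valued predictors with $\|f\|\le1/\alpha$. The mapping has a stability radius $\gamma=\Omega\big(\alpha/(\ell\sqrt{\ln(\ell/\alpha)})\big)$.

Hence Theorem 1 is optimal up to logarithms in both $L$ and $\alpha$. By the last sentence, so is the bound $\tilde O(\alpha^{-2}\gamma^{-2})$ of Theorem 2 for $m=1$.

The proof is in Appendix B. Ignoring logarithms, the idea is as follows.

- Each group is a noisy measurement of a latent direction. A predictor inherits the noise of the groups it uses, and this noise identifies them.
- The mapping reads the noise and requests, at amplitude $\alpha$, a direction that these groups cannot supply.
- Because $\ell>1$, the request can be copied into $\alpha^{-2}$ independent blocks.
- Meeting all the copies takes coefficients whose absolute values sum to $1/\alpha$. With $T$ groups, their noise has norm at least $1/(\alpha\sqrt T)$.
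- An $\ell$-Lipschitz mapping can read this noise unless its norm is below $\alpha/\ell$. This forces $T\ge\ell^2/\alpha^4$.

The condition $\ell>1$ cannot be relaxed to any constant below one.

**Theorem 4.** Consider a feedback mapping of sensitivity $\ell\in(0,1)$ and prediction-independent tests with $\|g\|\le1$. Some real-valued predictor of size at most $14/((1-\ell)^3\alpha^2)$ and norm at most $1+1/(1-\ell)$ satisfies $(s,\mathcal G,\alpha)$-GMC.

The proof is in Appendix C. Size $\Omega(\alpha^{-2})$ is necessary even when $\ell=0$, by a standard example. Let $y$ be the majority of $n$ uniform bits, with one group for each value of each bit. A predictor that ignores some bit has bias $\Omega(n^{-1/2})$ on one of that bit's two groups.

So among real-valued predictors of norm at most $1/\alpha$, the worst-case size is $\Theta(\alpha^{-2})$ for every fixed $\ell<1$ and $\tilde\Theta(\alpha^{-4})$ for every fixed $\ell>1$.

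### 2.4 Finite-Sample Results

Once the parameters are fixed, the candidates in Theorems 1 and 2 are indexed by $\mathcal G^T$ and depend on neither $s$ nor $\mathcal D$. This makes them learnable.

Suppose that for each fixed $f$ and $g$, a sample of size $n$ yields an estimate of $\langle S(f),g[f]\rangle$ whose error exceeds $t$ with probability at most $2e^{-c_0nt^2}$. By Hoeffding's inequality, this holds when $|s|\le1$ and $s$ can be evaluated without knowing $\mathcal D$.

**Theorem 5.** In the setting of Theorem 1 or 2, return the candidate whose largest estimated violation is smallest. With
$$n=O\Big(\frac{T\log|\mathcal G|+\log(2/\delta)}{c_0\alpha^2}\Big)$$
samples, it satisfies $(s,\mathcal G,2\alpha)$-GMC with probability at least $1-\delta$.

**Remark 1** (Computation). Exhaustive search examines $|\mathcal G|^T$ candidates, and evaluating Algorithm 1 takes time exponential in $m$. An efficient reduction to auditing should not be expected. Take $\mathcal X=\{1,\dots,n\}$ with the uniform distribution, and let $\mathcal G$ consist of all sign vectors. Auditing is then trivial, and GMC for a feedback mapping implies $\|f-\Phi(f)\|\le\sqrt\alpha$. Finding such a point is PPAD-hard for some constant $\ell$ and $\alpha$ (Rubinstein, 2016).

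**Remark 2** (Finiteness). Theorem 1 fails for infinite $\mathcal G$, although its bound does not involve $|\mathcal G|$. A convex subset of a normed space that is not totally bounded has a Lipschitz self-map with $\inf_f\|f-\Phi(f)\|>0$ (Lin and Sternfeld, 1985). Apply this to the $[0,1]$-valued functions in $L^2[0,1]$, with all sign functions as tests. For small $\alpha$, no deterministic predictor satisfies GMC. With a potential, no such distinction arises.

**Remark 3** (What remains open). The family in Theorem 3 is extremely large, and we do not know whether the bound persists when $\log|\mathcal G|$ is polynomial in $1/\alpha$. We do not settle the case $\ell=1$. For prediction-dependent tests, we do not know whether the seed or the dependence on $m$ is necessary. For such tests under Assumptions 1–4 alone, we only show that the exponent of $1/\alpha$ lies between four and six.

## 3 Applications

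### 3.1 Forecasts That Move the Population

Let $y\in[0,1]$, and let $\Phi(f)$ be its conditional mean once $f$ is deployed. An example is
$$\Phi(f)(x)=\psi\big(x,\ \mathbb E_{x',\omega'}[k(x,x')f(x',\omega')]\big),$$
where $|k|\le\ell$, and $\psi$ is $[0,1]$-valued and 1-Lipschitz in its second argument. The kernel $k$ describes congestion or imitation between individuals. It need not be symmetric or small.

Fix finitely many groups and prediction bins. Use the tests $\mathbb 1_A(x)\phi(v)$, where $\phi$ assigns a sign to each bin, together with the test $v-f_0(x)$. Theorem 2 gives a forecast that consults $\tilde O((1+\ell)^2/\alpha^4)$ groups. Under the distribution that it induces,
$$\sum_{\text{bins }I}\big|\mathbb E[\mathbb 1_A\mathbb 1_{\{f\in I\}}(f-y)]\big|\le\alpha\quad\text{for every group }A .$$
The extra test protects accuracy under that distribution:
$$\|f-y\|^2-\|f_0-y\|^2\le2\langle f-y,f-f_0\rangle\le2\alpha .$$

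### 3.2 Fair FNR Control in Multi-class Segmentation

Zhang et al. (2024) control a single false negative rate (FNR). Suppose instead that $m$ classes compete for the pixels and that each class appears in every image. Pixel $i$ has scores $h_{ij}(x)\in[b,1]$, where $b>0$. Given a point $v$ of the simplex, label pixel $i$ with class $j$ with probability proportional to $v_jh_{ij}$.

Let $R_j(v,x,y)=1-\mathrm{FNR}_j$ be the expected recall of class $j$, and set $s_j=R_j-\frac1m\sum_kR_k$.

This mapping generally has no potential when $m\ge3$. Suppose the pixels of class $j$ have row $j$ of a nonsymmetric circulant stochastic matrix $P$ as their scores. The Jacobian at the uniform point is $mP_{11}(I-P)$, which is not symmetric on the tangent space of the simplex.

The mapping is Lipschitz, because all denominators are at least $b$. An outward normal at $v$ has the form $t\mathbf 1-\mu$, where $\mu\ge0$ is supported on $\{j:v_j=0\}$. On that set $R_j=0$, so $s_j\le0$. Since also $\sum_js_j=0$, Assumption 3 holds. After rescaling, Theorem 1 gives deterministic weights that depend on $O_{m,b}(\alpha^{-4})$ groups and satisfy
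$$\Big|\mathbb E\Big[\mathbb 1_A\Big(\mathrm{FNR}_j-\frac1m\sum_k\mathrm{FNR}_k\Big)\Big]\Big|\le\alpha\quad\text{for every group }A\text{ and class }j.$$

### 3.3 A Regularity Lemma with Feedback

Let $\Phi$ be any self-map of $[0,1]^{n\times n}$ that is $\ell$-Lipschitz in the Frobenius norm, and use signed indicators of rectangles as tests. Theorem 1 gives a clipped sum $M$ of $O((1+\ell)^2/\alpha^4)$ cut matrices that is within $\alpha$ of $\Phi(M)$ in the normalized cut norm. The bound does not depend on $n$. A constant $\Phi$ is the setting of Frieze and Kannan (1999).

## References

- I. Althöfer (1994). On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.* 199.
- Y. Anbalagan, H. Huang, S. Lovett, S. Norin, A. Vetta, H. Wu (2015). Large supports are required for well-supported Nash equilibria. *APPROX/RANDOM*.
- S. Barman (2015). Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. *STOC*.
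- Y. Benyamini, Y. Sternfeld (1983). Spheres in infinite-dimensional normed spaces are Lipschitz contractible. *Proc. AMS* 88.
- N. Collina, J. Lu, G. Noarov, A. Roth (2026). The sample complexity of multicalibration. arXiv:2604.21923.
- Z. Deng, C. Dwork, L. Zhang (2023). HappyMap: A generalized multi-calibration method. *ITCS*.
- G. Farina, J. C. Perdomo (2026a). An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592.
- G. Farina, J. C. Perdomo (2026b). The stability of online algorithms in performative prediction. Preprint.
- D. Foster, S. Hart (2021). Forecast hedging and calibration. *J. Political Economy* 129.
- A. Frieze, R. Kannan (1999). Quick approximation to matrices and applications. *Combinatorica* 19.
- J. Haight (1973). Difference covers which have small k-sums for any k. *Mathematika* 20.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.
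- S. Kakade, D. Foster (2008). Deterministic calibration and Nash equilibrium. *JCSS* 74.
- A. Kalai, S. Vempala (2005). Efficient algorithms for online decision problems. *JCSS* 71.
- M. Kim, J. C. Perdomo (2023). Making decisions under outcome performativity. *ITCS*.
- P. K. Lin, Y. Sternfeld (1985). Convex sets with the Lipschitz fixed point property are compact. *Proc. AMS* 93.
- R. Lipton, E. Markakis, A. Mehta (2003). Playing large games using simple strategies. *EC*.
- J. Lu, K. Balasubramanian, A. Podkopaev, S. P. Kasiviswanathan (2026). Sample complexity of multicalibration for multilevel properties. arXiv:2608.04288.
- G. Noarov, A. Roth (2023). The statistical scope of multicalibration. *ICML*.
- G. Noarov, A. Roth (2026). Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.
- J. C. Perdomo (2025). Revisiting the predictability of performative, social events. *ICML*.
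- J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt (2020). Performative prediction. *ICML*.
- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- A. Rubinstein (2016). Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.
- L. Trevisan, M. Tulsiani, S. Vadhan (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.
- V. Vovk, A. Takemura, G. Shafer (2005). Defensive forecasting. *AISTATS*.
- L. Zhang, A. Roth, L. Zhang (2024). Fair risk control: A generalized framework for calibrating multi-group fairness risks. arXiv:2405.02225.

## A Proofs of the Upper Bounds

**Lemma 6.** If $u:\Delta\mathcal G\to\mathbb R^{\mathcal G}$ is continuous, then some $\lambda\in\Delta\mathcal G$ satisfies $\max_gu_g(\lambda)=\sum_g\lambda_gu_g(\lambda)$.

*Proof.* By Brouwer's theorem, the map $\lambda\mapsto\mathrm{Proj}_{\Delta\mathcal G}(\lambda+u(\lambda))$ has a fixed point. There $u(\lambda)\cdot(\lambda'-\lambda)\le0$ for all $\lambda'\in\Delta\mathcal G$. ∎

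### Proof of Theorem 1

For $\lambda\in\Delta\mathcal G$, let
$$w_\lambda=\sum_g\lambda_gg,\qquad f_\lambda=\mathrm{Proj}_{\mathcal F}\Big(f_0-\frac2\alpha w_\lambda\Big).$$
The functions $u_g(\lambda)=\langle S(f_\lambda),g\rangle$ are continuous by Assumption 2. Take $\lambda$ from Lemma 6.

The function $\nu=f_0-\frac2\alpha w_\lambda-f_\lambda$ lies in $N_{\mathcal F}(f_\lambda)$ pointwise. Assumptions 1 and 3 give
$$\max_g\langle S(f_\lambda),g\rangle=\langle S(f_\lambda),w_\lambda\rangle=\frac\alpha2\Big(\langle S(f_\lambda),f_0-f_\lambda\rangle-\langle S(f_\lambda),\nu\rangle\Big)\le\frac\alpha2 .$$

Draw $g_1,\dots,g_T$ independently from $\lambda$. The expectation of $\|\frac1T\sum_ig_i-w_\lambda\|^2$ is at most $1/T$, so some outcome attains this bound. For that outcome, the predictor (1) satisfies
$$\|f-f_\lambda\|\le\frac{2}{\alpha\sqrt T}\le\frac{\alpha}{2L}.$$
Hence $\|S(f)-S(f_\lambda)\|\le\alpha/2$, and $\langle S(f),g\rangle\le\alpha$ for every $g$. ∎

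### Proof of Theorem 2

For $\lambda\in\Delta\mathcal G$, define
$$w_\lambda=\sum_g\lambda_g\tilde g,\qquad q^\lambda_j(x)=|w_\lambda(v_j,x)+\nu_j|,\qquad J_\lambda=\arg\min_j\big(q_j^\lambda(x)-\beta Z_j\big),\qquad f_\lambda=v_{J_\lambda}.$$
The minimizer is almost surely unique.

**Step 1: the selected score is small.** By Pinsker's inequality, $N(v,\sigma^2I)$ and $N(v',\sigma^2I)$ are within total variation distance $|v-v'|/(2\sigma)$. So $w_\lambda(\cdot,x)$ is $(1/\sigma)$-Lipschitz.

For each $x$, Brouwer's theorem gives a point $v$ with $v=\mathrm{Proj}_{\mathcal F}(v-w_\lambda(v,x))$. Then $\nu=-w_\lambda(v,x)$ lies in $N_{\mathcal F}(v)$ and $|\nu|\le1$. Some $(v_j,\nu_j)$ is within $\eta$ of $(v,\nu)$, so
$$\min_jq^\lambda_j(x)\le\eta/\sigma+\eta\le\alpha/8 .$$
Moreover $q^\lambda_{J_\lambda}\le\min_jq_j^\lambda+\beta\max_jZ_j$ and $\mathbb E\max_jZ_j\le Q$. Therefore
$$\mathbb E\,q^\lambda_{J_\lambda}\le\alpha/4.\tag{2}$$

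**Step 2: the selection is stable.** Fix $x$, and let $\Delta(x)=\max_j|w_\lambda(v_j,x)-w_{\lambda'}(v_j,x)|$. Passing from $\lambda$ to $\lambda'$ changes each score by at most $\Delta(x)$. The winner can therefore change only if its lead is at most $2\Delta(x)$.

Condition on $J_\lambda=j$ and on all $Z_i$ with $i\ne j$. By memorylessness, the lead stochastically dominates $\beta\cdot\mathrm{Exp}(1)$. Thus
$$\mathbb P(J_\lambda\ne J_{\lambda'})\le\frac2\beta\,\mathbb E\,\Delta(x).\tag{3}$$

**Step 3: equilibrium.** By (3) and Assumption 2, the functions $u_g(\lambda)=\langle S(f_\lambda),\tilde g[f_\lambda]\rangle$ are continuous. Take $\lambda$ from Lemma 6. By (2) and Assumptions 1 and 3,
$$\max_gu_g(\lambda)=\langle S(f_\lambda),w_\lambda[f_\lambda]+\nu_{J_\lambda}\rangle-\langle S(f_\lambda),\nu_{J_\lambda}\rangle\le\alpha/4.\tag{4}$$

**Step 4: sampling.** Let $\hat\lambda$ be the empirical distribution of $T$ independent draws from $\lambda$. For fixed $x$ and $j$, the variable $|w_{\hat\lambda}(v_j,x)-w_\lambda(v_j,x)|$ has mean at most $T^{-1/2}$. Changing one draw changes it by at most $2/T$. By the bounded differences inequality, it is sub-Gaussian about its mean with variance proxy $1/T$.

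The maximum over $j$ thus has mean at most $(1+\sqrt{2\ln N})/\sqrt T\le2\sqrt{Q/T}$. Average over $x$ and apply (3). Some outcome $\hat\lambda$ satisfies
$$\mathbb P(J_{\hat\lambda}\ne J_\lambda)\le\frac4\beta\sqrt{\frac QT}\le\frac\gamma2 .$$

**Step 5: return to the original tests.** Let $\hat f=\mathrm{Proj}_{\mathcal F}(f_{\hat\lambda}+\sigma\zeta)$, which is the output of Algorithm 1. Let $f'=\mathrm{Proj}_{\mathcal F}(f_\lambda+\sigma\zeta)$. Then
$$\|\hat f-f_\lambda\|_1\le\gamma/2+\sigma\sqrt m=\gamma,\qquad\mathbb P(\hat f\ne f')\le\gamma/2 .$$
For every $g\in\mathcal G$, it follows that
$$\langle S(\hat f),g[\hat f]\rangle\le\langle S(f_\lambda),g[\hat f]\rangle+\frac\alpha4\le\langle S(f_\lambda),g[f']\rangle+\gamma+\frac\alpha4 .$$
By Assumption 4, $S(f_\lambda)$ does not depend on $\zeta$. Integrating out $\zeta$ gives $\langle S(f_\lambda),g[f']\rangle=u_g(\lambda)$. By (4), the total is at most $\alpha/2+\gamma\le\alpha$. ∎

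## B Proof of the Lower Bound

We use one external result, which is derived from a theorem of Haight (1973).

**Fact 7** (Anbalagan et al., 2015). For every $k$ there is a finite digraph that has no directed cycle of length at most $k$, and in which every set of at most $k$ vertices has a common in-neighbor.

### B.1 A Lipschitz map that escapes every sparse combination

The next lemma turns a sparse coefficient vector into a direction that the tests can see but that those coefficients cannot produce.

**Lemma 8.** For every integer $T\ge1$ there are a finite set $V$ and a finite set $\mathcal U$ of unit vectors in $\mathbb R^V$ with the following property. Let $(u_t)_{t\in\mathcal T}$ be any finite list of members of $\mathcal U$, with repetitions allowed, and let $\delta>0$. There is a $(10/\delta)$-Lipschitz map $W$ from $\mathbb R^{\mathcal T}$ to the unit ball of $\mathbb R^V$ such that, whenever $a$ has at most $T$ nonzero entries:

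1. $|W(a)|=1$.
2. $|W(a)\cdot z|\le2\max_{u\in\mathcal U}|u\cdot z|$ for all $z\in\mathbb R^V$.
3. $\sum_t|a_t|\,|u_t\cdot W(a)|\le\sqrt{2T}\,\delta\Lambda$, where $\Lambda=1+\frac12\ln(T+1)$.

*Proof.* Take the digraph of Fact 7 with $k=T+1$, and let $V$ be its vertex set. Write $\mathrm{In}(v)$ and $\mathrm{Out}(v)$ for the neighborhoods of $v$. Let $\mathcal U_v$ be a finite $\frac12$-net of the unit sphere of $\mathbb R^{\mathrm{Out}(v)}\subset\mathbb R^V$, and let $\mathcal U=\bigcup_v\mathcal U_v$.

For each $t$, choose a vertex $v_t$ with $u_t\in\mathcal U_{v_t}$. Fix any vertex $v_*$ and define
$$\mu_v=\Big(\sum_{t:\,v_t=v}a_t^2\Big)^{1/2}+\delta\,\mathbb 1_{\{v=v_*\}},\qquad M_v=\Big(\sum_{w\in\mathrm{In}(v)}\mu_w^2\Big)^{1/2},$$
$$Y_v=\min(\mu_v,\delta)\,e^{-M_v/\delta},\qquad W(a)=\frac{Y}{\max(|Y|,\delta/e)} .$$

*Lipschitz bound.* Let $\Delta=|a-a'|$, and use primes for the quantities built from $a'$. If $\Delta>\delta$, then $|W-W'|\le2\le10\Delta/\delta$.

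Otherwise, note that $|\mu-\mu'|\le\Delta$, and hence $|M_v-M'_v|\le\Delta$ for all $v$. Write
$$Y'_v-Y_v=\big(\min(\mu'_v,\delta)-\min(\mu_v,\delta)\big)e^{-M'_v/\delta}+Y_v\big(e^{(M_v-M_v')/\delta}-1\big).$$
Since $|e^p-1|\le2|p|$ for $|p|\le1$, we get $|Y-Y'|\le\Delta+2|Y|\Delta/\delta$. The denominators of $W$ and $W'$ differ by at most $|Y-Y'|$, so
$$|W-W'|\le\frac{2|Y-Y'|}{\max(|Y|,\delta/e)}\le\frac{2(e+2)\Delta}{\delta}\le\frac{10\Delta}\delta .$$

From now on, $a$ has at most $T$ nonzero entries. The support $V_a$ of $\mu$ then has at most $T+1$ vertices, and $W$ is supported on $V_a$.

*Property 1.* The digraph induced on $V_a$ is acyclic. Order $V_a$ so that all its arcs go forward. Since $|\mu|\ge\delta$, there is a shortest prefix on which $\mu$ has norm at least $\delta$.

If $v$ lies in this prefix, its in-neighbors in $V_a$ lie in a strictly shorter prefix, so $M_v<\delta$. The sum of $\min(\mu_v,\delta)^2$ over the prefix is at least $\delta^2$. Hence $|Y|\ge\delta/e$ and $|W|=1$.

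*Property 2.* Some vertex $v$ has $V_a\subset\mathrm{Out}(v)$. Let $z'$ be the restriction of $z$ to $\mathrm{Out}(v)$. Then $|W\cdot z|\le|z'|$, and some $u\in\mathcal U_v$ has $u\cdot z\ge|z'|/2$.

*Property 3.* The unit vector $u_t$ is supported on $\mathrm{Out}(v_t)$. Applying the Cauchy–Schwarz inequality twice gives
$$\Big(\sum_t|a_t|\,|u_t\cdot W|\Big)^2\le T\sum_ta_t^2\sum_{v\in\mathrm{Out}(v_t)}W_v^2\le T\sum_vW_v^2M_v^2 .$$
Vertices with $M_v\le\delta\Lambda$ contribute at most $\delta^2\Lambda^2$ to the last sum.

For the other vertices, use $W_v\le e^{1-M_v/\delta}$ and the fact that $pe^{-p}$ decreases for $p\ge1$. Each contributes at most $\delta^2\Lambda^2e^{2-2\Lambda}=\delta^2\Lambda^2/(T+1)$. At most $T+1$ of them have $W_v\neq0$, so the whole sum is at most $2\delta^2\Lambda^2$. ∎

### B.2 The instance

Let $T=\lfloor c\kappa^5\ell^2/(\alpha^4\ln^{10}(\ell/\alpha))\rfloor$. We build an instance on which no predictor of size at most $T$ satisfies GMC. Set
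$$\rho=\frac1{8\sqrt{\ln(1/\alpha)}},\qquad\varepsilon=\frac{4\alpha}\rho,\qquad d_*=\Big\lceil\frac6\kappa\ln\frac1\alpha\Big\rceil,\qquad r=12d_*\varepsilon .$$

**Blocks.** Let $n_0=\lceil1/\kappa\rceil$ and $n_{i+1}=\lfloor(1+\kappa)n_i\rfloor$. Since $\kappa n_i\ge1$, we have $1+\kappa/2\le n_{i+1}/n_i\le1+\kappa$.

Let $d$ be maximal such that $B=n_0+\dots+n_d\le\rho^2/r^2$. It exists when $\alpha$ is small. We have $(1+\kappa/2)^d\le B\le\alpha^{-2}$ and $\ln(1+\kappa/2)\ge\kappa/3$, so $d\le d_*$. Maximality and $n_{d+1}\le2B$ give
$$B\ge\frac{\rho^2}{3r^2}\ge\frac{c_1\kappa^2}{\alpha^2\ln^4(1/\alpha)}\tag{5}$$
for an absolute constant $c_1>0$. Partition the blocks $\{1,\dots,B\}$ into levels $I_0,\dots,I_d$ with $|I_i|=n_i$.

**Groups.** Take $V$ and $\mathcal U$ from Lemma 8. Let $\mathcal T$ contain $T+1$ copies of every pair $(j,u)\in\{1,\dots,B\}\times\mathcal U$, and write $(j_t,u_t)$ for the pair with index $t$. Let $W$ be the map of Lemma 8 for this list, with
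$$\delta=10r\sqrt{n_0}/\ell .$$

Let $\mathbb H=(\mathbb R^V)^B\oplus\mathbb R^{\mathcal T}$, and write its points as $(z_1,\dots,z_B;a)$. Let $b_t\in\mathbb H$ have $u_t$ in block $j_t$, a one in coordinate $t$, and zeros elsewhere. Then $|b_t|=\sqrt2$.

The input $x$ consists of a standard Gaussian vector $\xi\in\mathbb H$ and variables $(\theta_t)_{t\in\mathcal T}$ that are uniform on $[0,1]$, all independent. The family $\mathcal A$ consists of $\mathcal X$ and the groups
$$A_t=\big\{\theta_t\le\mathrm{clip}(\tfrac12+\rho\,b_t\cdot\xi)\big\},\qquad t\in\mathcal T.$$

**Mapping.** Define the closed, convex and symmetric set
$$K=\{z\in\mathbb R^V:|u\cdot z|\le\varepsilon\text{ for all }u\in\mathcal U\}.$$
Let $\Pi$ be the projection onto the ball of radius $r$ in $\mathbb R^V$. Given $(z;a)\in\mathbb H$, let $\bar z_i$ be the average of $z_j$ over $j\in I_i$, and put
$$y_0=rW(a),\qquad y_{i+1}=\Pi\big(\bar z_i-\mathrm{Proj}_K\bar z_i\big).$$
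Let $\Psi(z;a)\in\mathbb H$ have $y_i$ in every block of level $I_i$, and zero in $\mathbb R^{\mathcal T}$. Then $|\Psi|\le r\sqrt B\le\rho$ everywhere. Finally, set
$$Pf=\mathbb E[f\xi]\in\mathbb H,\qquad\Phi(f)=\mathrm{clip}\big(\tfrac12+\Psi(Pf)\cdot\xi\big).$$

**Sensitivity.** By Lemma 8 and Jensen's inequality,
$$|\Psi(z;a)-\Psi(z';a')|^2\le n_0\Big(\frac{10r}\delta\Big)^2|a-a'|^2+\sum_{i<d}\frac{n_{i+1}}{n_i}\sum_{j\in I_i}|z_j-z_j'|^2 .$$
The first coefficient equals $\ell^2$, and the others are at most $1+\kappa\le\ell^2$. So $\Psi$ is $\ell$-Lipschitz.

The map $P$ is 1-Lipschitz by Bessel's inequality, the map $p\mapsto p\cdot\xi$ is an isometry, and $\mathrm{clip}$ is 1-Lipschitz. Hence $\Phi$ has sensitivity $\ell$. The function $\Phi(f)$ does not depend on the seed, so Assumption 4 holds as well.

**Stability radius.** Let $f,f'$ be $[0,1]$-valued with $\|f-f'\|_1\le\gamma$. For a unit vector $p\in\mathbb H$, split $\mathbb E[(f-f')\,p\cdot\xi]$ according to whether $|p\cdot\xi|$ exceeds $\sqrt{2\ln(1/\gamma)}$. This gives
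$$|P(f-f')|\le\gamma\big(1+\sqrt{2\ln(1/\gamma)}\big).$$
So $\|S(f)-S(f')\|_1\le\gamma+\ell\gamma\big(1+\sqrt{2\ln(1/\gamma)}\big)$. This is at most $\alpha/4$ for some $\gamma$ of the order stated in Theorem 3.

**Clipping is negligible.** Let $G\sim N(0,\tau^2)$ with $0<\tau^2\le2\rho^2$. Then
$$\mathbb E(|G|-\tfrac12)_+^2\le\int_0^\infty4t\,e^{-(1/2+t)^2/(2\tau^2)}\,dt\le4\tau^2e^{-1/(8\tau^2)}\le\alpha^4 .$$
Consequently,
$$\big\|\mathrm{clip}(\tfrac12+p\cdot\xi)-(\tfrac12+p\cdot\xi)\big\|\le\alpha^2\qquad\text{whenever }|p|\le\sqrt2\rho.\tag{6}$$

### B.3 Proof of Theorem 3

Suppose that $f$ has size at most $T$, has $\|f\|\le1/\alpha$, and satisfies $(s,\mathcal G,\alpha)$-GMC. Let $\mathcal T_f\subset\mathcal T$ index the groups that it uses.

**Step 1: the linear part of $f$ is sparse.** The predictor is a function of the seed and of $(b_t\cdot\xi,\theta_t)_{t\in\mathcal T_f}$. The component of $\xi$ orthogonal to these $b_t$ is centered and independent of $f$. So $Pf$ lies in the span of these $b_t$. Writing $Pf=(z;a)$, we obtain
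$$a_t=0\ \text{ for }t\notin\mathcal T_f,\qquad z_j=\sum_{t:\,j_t=j}a_tu_t.\tag{7}$$
Below, $W$, $y_i$ and $\Psi$ are evaluated at this point.

**Step 2: every block is close to its target.** Fix a block $j\in I_i$ and a vector $u\in\mathcal U$. One of the $T+1$ copies of $(j,u)$, say $t$, lies outside $\mathcal T_f$. Then $\theta_t$ is independent of $(\xi,f)$, so
$$\langle S(f),\mathbb 1_{A_t}\rangle=\big\langle S(f),\mathrm{clip}(\tfrac12+\rho\,b_t\cdot\xi)\big\rangle .$$
Both this quantity and $\langle S(f),1\rangle$ have absolute value at most $\alpha$. By (6) and $\|S(f)\|\le1/\alpha+1$,
$$\rho\,\big|b_t\cdot\big(Pf-P\Phi(f)\big)\big|\le\alpha+\frac\alpha2+2\alpha .$$
Inequality (6) also gives $|P\Phi(f)-\Psi|\le\alpha^2$. Thus
$$|b_t\cdot(Pf-\Psi)|\le\frac{3.5\,\alpha}{\rho}+\sqrt2\,\alpha^2\le\varepsilon .$$
Since $a_t=0$, the left side equals $|u\cdot(z_j-y_i)|$. As $u$ was arbitrary,
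$$z_j-y_i\in K\qquad\text{for all }j\in I_i.\tag{8}$$

**Step 3: the request reaches every block.** By (8) and convexity, $\bar z_i-y_i\in K$. The distance from $\bar z_i$ to $K$ is therefore at most $|y_i|\le r$. So $\Pi$ acts as the identity in the definition of $y_{i+1}$, and
$$y_{i+1}-y_i=(\bar z_i-y_i)-\mathrm{Proj}_K\bar z_i\in2K .$$
Summing over levels and using (8) once more gives $z_j-rW\in(2d+1)K$ for every $j$. By properties 1 and 2 of Lemma 8,
$$z_j\cdot W\ge r-2(2d+1)\varepsilon\ge r/2\qquad\text{for every }j.$$

**Step 4: a sparse predictor cannot meet the request.** Sum over the blocks, and use (7) and property 3 of Lemma 8:
$$\frac{Br}2\le\sum_ta_t\,(u_t\cdot W)\le\sqrt{2T}\,\delta\Lambda=\frac{10r\sqrt{2n_0T}\,\Lambda}{\ell}.$$
Hence $T\ge B^2\ell^2/(800\,n_0\Lambda^2)$.

For $c\le1$ we have $T\le(\ell/\alpha)^4$, so $\Lambda=O(\ln(\ell/\alpha))$. Also $n_0\le2/\kappa$. With (5), this gives
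$$T\ge\frac{c_2\,\kappa^5\ell^2}{\alpha^4\ln^{10}(\ell/\alpha)}$$
for an absolute constant $c_2>0$ that does not depend on $c$. Choosing $c<\min(1,c_2)$ contradicts the definition of $T$. ∎

## C Remaining Proofs

### Proof of Theorem 4

We use the standard greedy step. Given a function $h$ and $\varepsilon>0$, start from $p=0$. While some test has $|\langle h-p,g\rangle|>\varepsilon$, select it, and let $p$ be the orthogonal projection of $h$ onto the span of the selected tests. Each round lowers $\|h-p\|^2$ by more than $\varepsilon^2$. The final $p$ therefore uses at most $\|h\|^2/\varepsilon^2$ tests, and $\|p\|\le\|h\|$.

Let $q=\ell^{2/3}$, $\varepsilon_i=\frac\alpha2(1-q)q^i$ and $h_0=\Phi(f_0)-f_0$. For $i\ge0$, let $p_i$ be the greedy approximation of $h_i$ at accuracy $\varepsilon_i$, and set
$$f_{i+1}=f_i+p_i,\qquad h_{i+1}=\Phi(f_{i+1})-\Phi(f_i).$$
By induction, $\|p_i\|\le\|h_i\|\le\ell^i$ and
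$$\Phi(f_k)-f_k=h_k+\sum_{i<k}(h_i-p_i).$$
Choose $k$ with $\ell^k\le\alpha/2$. Then $|\langle S(f_k),g\rangle|\le\alpha/2+\sum_i\varepsilon_i\le\alpha$ for every test, and $\|f_k\|\le1+1/(1-\ell)$.

Since $1-q\ge\frac23(1-\ell)$, the size of $f_k$ is at most
$$\sum_{i\ge0}\frac{\ell^{2i}}{\varepsilon_i^2}=\frac4{\alpha^2(1-q)^3}\le\frac{14}{(1-\ell)^3\alpha^2}.\qquad∎$$

### Proof of Theorem 5

There are at most $|\mathcal G|^{T+1}$ pairs of a candidate and a test. By a union bound, all their estimates are accurate to within $\alpha/2$ with probability at least $1-\delta$.

On this event, the candidate supplied by Theorem 1 or 2 has estimated violation at most $3\alpha/2$. So does the returned candidate, and its true violation is therefore at most $2\alpha$. ∎
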